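# Distributed Multicommodity Flow without Blocking Flows: A Simple Proof via a Bidding Framework

Claude

*Autonomous unpublished manuscript*

**Abstract**

Awerbuch, Khandekar and Rao showed that agents who see only the total flow on the edges can solve the maximum concurrent and maximum benefit multicommodity flow problems within a factor $1+\epsilon$. Their algorithms use polynomial computation, and a number of rounds essentially linear in the maximal path length.

We give a simpler proof of these results, using different algorithms in the same model. The flow on each path is given by one explicit formula, and one potential inequality handles both problems. There are no phases, blocking flows or initial pre-flows, and the bounds on time and computation are at least as good as the original ones. As in the original work, the scale of the instance is assumed known: the optimal congestion is normalized to 1, and the optimal benefit is known up to a polynomial factor.

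## 1 Introduction

### 1.1 Motivation

Suppose that $k$ agents share a capacitated network, and that each of them routes one commodity. We consider two global objectives.

**Maximum concurrent flow (MCF):** route every demand, and minimize the *congestion*, which is the largest ratio of the flow on an edge to its capacity.

**Maximum benefit flow (MBF):** respect the capacities, and maximize the total benefit, where each commodity earns a fixed benefit per unit of flow.

The main difficulty is that the agents act simultaneously. An edge that looks cheap to one of them looks cheap to all, and together they may overload it. Awerbuch, Khandekar and Rao [AKR07] deal with this by giving every agent a slowly growing allowance on every edge, which the agent exhausts by computing blocking flows. We show that the allowances need not be enforced. If each agent spreads its flow over all its paths with exponential weights, then the loads grow slowly by themselves.

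### 1.2 Distributed Computation Model

We use the billboard model of [AKR07]. The agents run in synchronous rounds and exchange no messages. In each round an agent reads the total flow on the edges that it uses, computes locally, and updates its own flow. It knows the capacitated graph, its own commodity and the common parameters of the algorithm.

**Complexity measures.** The *convergence time* $\tau$ is the number of rounds. The *computation cost* $\mu$ is the total number of operations of one agent. Real arithmetic, including exponentiation, has unit cost.

### 1.3 Our results

Let the network have $n$ nodes, none isolated, and $m\ge2$ edges. Let $0<\epsilon\le 1/2$. We compete with the best flow whose paths have at most $L<n$ edges. When $L$ is the path length of a near-optimal solution, as in [AKR07], this amounts to competing with the true optimum.

**THEOREM 1.1.** *Suppose that the demands are scaled so that they can be routed with congestion at most 1 on paths of at most $L$ edges. The MCF algorithm in §2.2 routes all demands with congestion at most $1+\epsilon$, and*

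$$\tau(MCF)=O\Big(\frac1{\epsilon^4}\log^2\frac m\epsilon\,\Big(L\log m+\log\frac k\epsilon\Big)\Big),\qquad \mu(MCF)=O\big(Lm\cdot\tau(MCF)\big).$$

**THEOREM 1.2.** *Let $B^*$ be the largest benefit of a feasible flow on paths of at most $L$ edges. Suppose that the agents share an estimate of $B^*$ within a factor $(m/\epsilon)^{O(1)}$. The MBF algorithm in §3 finds a feasible flow of benefit at least $B^*/(1+\epsilon)$, and*

$$\tau(MBF)=O\Big(\frac1{\epsilon^3}\log\frac m\epsilon\,\Big(L\log m+\log\frac k\epsilon\Big)\Big),\qquad \mu(MBF)=O\big(Lm\cdot\tau(MBF)\big).$$

| Reference | Problem | Convergence time | Computation per round |
|---|---|---|---|
| [AKR07] | MCF | $\epsilon^{-6}L\log^3m\,\log(k/\epsilon)$ | $m^2$ |
| This paper | MCF | $\epsilon^{-4}\log^2(m/\epsilon)\,(L\log m+\log(k/\epsilon))$ | $Lm$ |
| [AKR07] | MBF | $\epsilon^{-4}L\log^2m\,\log(k/\epsilon)$ | $m^2$ |
| This paper | MBF | $\epsilon^{-3}\log(m/\epsilon)\,(L\log m+\log(k/\epsilon))$ | $Lm$ |

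Figure 1: Our bounds and those of Theorems 1.1 and 1.2 of [AKR07], up to constant factors.

Our bounds imply those of [AKR07] for all values of the parameters. Indeed,

$$\log\frac m\epsilon=O\Big(\frac{\log m}\epsilon\Big),\qquad L\log m+\log\frac k\epsilon=O\Big(L\log m\log\frac k\epsilon\Big),\qquad L<n\le2m.$$

We obtain them with new algorithms, and do not reanalyze the algorithms of [AKR07].

Both assumptions on the scale are also needed by the proofs in [AKR07]. The normalization of the demands is made in its §2.1. The algorithm in its §3.2 must hold, from the start, a common value within a factor $1+\epsilon$ of the smallest ratio of distance to benefit. We check in §3 that such a value provides the estimate in Theorem 1.2.

### 1.4 Comparison with existing work

The closest work is [AKR07]. Its proof has two layers for each problem. A steepest descent analysis, modeled on Garg and Könemann [GK98], shows that small steps along nearly shortest paths give a good flow. A count of edge saturations then shows that repeated blocking flows finish each phase quickly. We keep the use of weak duality. We also keep the principle that loads should grow only by a small factor plus a tiny additive term, which goes back to parallel algorithms for positive linear programs [LN93, You01].

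Among later results, Awerbuch and Khandekar [AK09] give a stateless MCF algorithm whose convergence time is also essentially linear in $L$. Haeupler, Hershkowitz and Saranurak [HHS23] compute length-constrained flows in message-passing networks, again with blocking flows.

Our MBF rule is close to the multiplicative updates of Garg and Young [GY02] and of Allen-Zhu and Orecchia [AO15]. Our tolls are high powers of the congestion, as in Diakonikolas and Orecchia [DO17]. These algorithms keep one explicit variable per path. The last two truncate the gradient of each variable, and the truncated update does not factor over the edges of a path. Our analysis needs no truncation, so we can use the standard dynamic program for exponential weights on paths [Dia71, TW03].

Two further ideas come from online learning. The bound on the tolls paid is a "be the leader" argument [KV05]. Tuning the weights by the length of the currently best path, as our MCF rule does, is in the spirit of [ACG02]. What we add is the combination in Lemma 2.1 and its two applications.

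### 1.5 Intuitive explanation of the algorithm

In every round each edge announces a toll, and its length is the sum of its tolls so far. Each agent holds a bid. Its flow on a path is exponential in the bid minus the length of the path. The agent raises its bid when it wants more flow.

Lengths only increase and bids rise slowly. Hence loads, and therefore tolls, can only rise slowly. They may fall abruptly, but this is harmless: all we need is that the toll an agent has just seen is not much *lower* than the toll its new flow will cause. It follows that the growth of the lengths is paid for by the raises of the bids. On the other hand, a bid cannot exceed the distance by much, since the flow on a shortest path would be huge. Weak duality turns these two facts into the theorems.

### 1.6 Outline of the rest of the paper

The framework common to both problems is analyzed in §2.1. We apply it to MCF in §2.2 and to MBF in §3. The proofs use no outside results beyond elementary inequalities and the Bellman–Ford algorithm.

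## 2 Maximum Concurrent Multicommodity Flow Problem

Let $G=(V,E)$ be a directed graph with capacities $c_e>0$. Commodity $i$ has a source $s_i$, a sink $t_i\ne s_i$ and a demand $d_i>0$. Let $\mathcal P_i$ be the set of walks from $s_i$ to $t_i$ with at most $L$ edges, which we assume to be nonempty. Allowing walks does not change the optimum, since cycles can be shortcut. The disjoint union $\mathcal P$ of the $\mathcal P_i$ has at most $N=2km^L$ elements.

A *flow* $x$ assigns a number $x_P\ge0$ to each $P\in\mathcal P$. Its value for commodity $i$ is $|x|_i=\sum_{P\in\mathcal P_i}x_P$. If $P$ traverses the edge $e$ exactly $n_e(P)$ times, we write

$$\mathrm{cong}_e(x)=\frac1{c_e}\sum_Pn_e(P)\,x_P,\qquad \mathrm{cong}(x)=\max_e\mathrm{cong}_e(x).$$

For edge lengths $\ell$, let $\ell(P)=\sum_en_e(P)\ell_e$. Then

$$\sum_P\ell(P)\,x_P=\sum_ec_e\ell_e\,\mathrm{cong}_e(x).\tag{2.1}$$

From now on $\epsilon\le1/20$, and we prove approximation ratios $1+O(\epsilon)$. Dividing $\epsilon$ by a constant gives the theorems as stated.

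### 2.1 A *bidding* framework for flow algorithms

Fix a number $Q\ge m/\epsilon$, and set

$$p=\Big\lceil\frac{\ln Q}\epsilon\Big\rceil,\qquad \delta=\frac\epsilon{2p},\qquad \sigma=\frac\delta N,\qquad K=\Big\lceil\frac{24\ln(NQ)}{\epsilon\delta}\Big\rceil.$$

The framework is given in Figure 2. It leaves open the number of rounds $T$ and the choices in step 2. Everything in this subsection holds for all such choices.

---

- **Initialize:** $x^0=0$, all lengths $\ell^0_e=0$, and all *bids* $a_i^0=0$.
- For rounds $r=1,\dots,T$, each agent $i$ does in *parallel*:

  1. Let $u_e^{r-1}=\max\{1,\mathrm{cong}_e(x^{r-1})\}$. Compute the *tolls* $y^r_e=(u_e^{r-1})^p/c_e$ and the *lengths* $\ell_e^r=\ell_e^{r-1}+y_e^r$.
  2. Choose a *temperature* $\theta_i^r>0$, no smaller than in the previous round. Either keep the bid, $a_i^r=a_i^{r-1}$, or *raise* it, $a_i^r=a_i^{r-1}+\delta\theta_i^r$.
  3. Add $x^r_P/T$ to the flow on each $P\in\mathcal P_i$, where
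  $$x_P^r=\frac\sigma{\theta_i^r}\exp\Big(\frac{a_i^r-\ell^r(P)}{\theta_i^r}\Big).$$

Figure 2: The bidding framework.

---

After $T$ rounds the network carries the average $\bar x=\frac1T\sum_{r=1}^Tx^r$. Step 1 is allowed by the model, since $\mathrm{cong}_e(x^{r-1})$ is $T$ times the latest increase of the congestion shown on the billboard. Agent $i$ needs this number only for edges that lie on walks in $\mathcal P_i$, and from round 1 on it has positive flow on all of them.

For $P\in\mathcal P_i$, let $w_P^r=\theta_i^rx_P^r$ and $w_P^0=0$. Define the *potential* and the *spending* by

$$\Phi(r)=\sum_{j=1}^r\sum_e(u_e^j)^p+\sum_Pw_P^r,\qquad S(r)=\sum_{j=1}^r\sum_i(a_i^j-a_i^{j-1})\,|x^j|_i .$$

**LEMMA 2.1.** $\Phi(r)\le2mr+\mathrm e^\epsilon S(r)$.

*Proof.* Fix a round $j$ and a walk $P\in\mathcal P_i$. Write $\theta=\theta_i^j$ and $\Delta=a_i^j-a_i^{j-1}\in[0,\delta\theta]$. Then

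$$w_P^j\exp\Big(\frac{y^j(P)-\Delta}\theta\Big)=\sigma\exp\Big(\frac{a_i^{j-1}-\ell^{j-1}(P)}\theta\Big)\le w_P^{j-1}+\sigma.\tag{2.2}$$

Indeed, if the exponent in the middle term is nonpositive, as it is for $j=1$, then that term is at most $\sigma$. Otherwise it is at most $w_P^{j-1}$, because the temperature has not decreased. We use (2.2) twice.

*Loads rise slowly.* Divide (2.2) by $\theta$. Using $w_P^{j-1}/\theta\le x_P^{j-1}$ and $\mathrm e^{-z}\le\min\{1,1/z\}$ for $z=y^j(P)/\theta$, we get

$$x_P^j\le\mathrm e^\delta\big(x_P^{j-1}+\sigma/y^j(P)\big).$$

Multiply by $n_e(P)/c_e$, which is at most $y^j(P)$, and sum over $P$. Since $N\sigma=\delta$,

$$\mathrm{cong}_e(x^j)\le\mathrm e^\delta\big(\mathrm{cong}_e(x^{j-1})+\delta\big)\le\mathrm e^{2\delta}u_e^{j-1}.$$

It follows that $(u_e^j)^p\le1+\mathrm e^\epsilon(u_e^{j-1})^p\,\mathrm{cong}_e(x^j)$. This is trivial if $\mathrm{cong}_e(x^j)\le1$, and otherwise it follows from the last display and $2\delta p=\epsilon$. Summing over $e$ and using (2.1) gives

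$$\sum_e(u_e^j)^p\le m+\mathrm e^\epsilon\sum_Py^j(P)\,x_P^j.\tag{2.3}$$

*The raises pay the tolls.* Applying $\mathrm e^z\ge1+z$ to the left side of (2.2) gives

$$y^j(P)\,x_P^j\le\Delta\,x_P^j+w_P^{j-1}-w_P^j+\sigma.$$

Summing over $P$ and over $j\le r$, we obtain

$$\sum_{j=1}^r\sum_Py^j(P)\,x_P^j\le S(r)+\delta r-\sum_Pw_P^r.$$

Together with (2.3), this yields $\Phi(r)\le mr+\mathrm e^\epsilon(S(r)+\delta r)\le2mr+\mathrm e^\epsilon S(r)$. ∎

Let $D_i^r=\min_{P\in\mathcal P_i}\ell^r(P)$ be the *distance* of commodity $i$. The potential bounds the congestion, the distances and the bids.

**PROPOSITION 2.1.**

(a) $\mathrm{cong}(\bar x)^p\le\Phi(T)/T$.

(b) $\sum_ec_e\ell_e^r\le\Phi(r)$. *Hence* $\sum_i|g|_iD_i^r\le\Phi(r)$ *for every flow $g$ with* $\mathrm{cong}(g)\le1$.

(c) *If $1\le r\le Kp$ and $\Phi(r)\le Q^3r$, then $a_i^r\le D_i^r+\epsilon K\delta\theta_i^r$ for all $i$.*

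*Proof.* Part (a) follows from the convexity of $z\mapsto z^p$.

For (b), we have $c_e\ell_e^r=\sum_{j=0}^{r-1}(u_e^j)^p$ and $u_e^0=1\le u_e^r$. The second statement follows from the first by (2.1).

For (c), let $H=\epsilon\delta K\ge24\ln(NQ)$, and let $P$ be a shortest walk in $\mathcal P_i$. Since $1/\epsilon\le Q/2$, we have $p\le Q^2$ and $1/\delta\le Q^3$. Therefore

$$\exp\Big(\frac{a_i^r-D_i^r}{\theta_i^r}\Big)=\frac{w_P^r}\sigma\le\frac{Q^3Kp}\sigma=H\cdot\frac{NQ^3p}{\epsilon\delta^2}\le H\cdot NQ^{12}\le\mathrm e^{H/2}\cdot\mathrm e^{H/2}.$$

Taking logarithms gives (c). ∎

The agents never have to list their walks.

**LEMMA 2.2.** *In $O(Lm)$ operations, agent $i$ can compute $D_i^r$, the value $|x^r|_i$, and the flow that its part of $x^r$ puts on every edge.*

*Proof.* The distance takes $L$ passes of Bellman–Ford. For the rest, write $\theta=\theta_i^r$, $q_e=\exp(-\ell^r_e/\theta)$ and $\gamma=(\sigma/\theta)\exp(a_i^r/\theta)$. Let the weight of a walk be the product of the $q_e$ along it, so that $x_P^r$ is $\gamma$ times the weight of $P$.

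Let $F_h(v)$ be the total weight of the walks from $s_i$ to $v$ with exactly $h$ edges. Let $R_h(v)$ be the total weight of the walks from $v$ to $t_i$ with at most $h$ edges. Then $F_0$ and $R_0$ are the indicators of $s_i$ and $t_i$, and

$$F_{h+1}(v')=\sum_{e=(v,v')}F_h(v)\,q_e,\qquad R_{h+1}(v)=R_0(v)+\sum_{e=(v,v')}q_e\,R_h(v').$$

The value is $\gamma R_L(s_i)$, and the flow on $e=(v,v')$ is $\gamma q_e\sum_{h=0}^{L-1}F_h(v)R_{L-1-h}(v')$. ∎

### 2.2 Our distributed MCF algorithm

Take $Q=m/\epsilon$ and $T=Kp$, and implement step 2 as follows.

> **MCF rule.** Set $\theta_i^r=D_i^r/(\delta K)$. Raise the bid if and only if keeping it would give $|x^r|_i<(1-5\epsilon)d_i$.

The temperatures never decrease, because the lengths do not. A raise adds $D_i^r/K$ to the bid and multiplies the agent's part of $x^r$ by $\mathrm e^\delta$.

**LEMMA 2.3.** *For all $r\le T$, we have $\Phi(r)\le2Qr$ and $a_i^r\le(1+\epsilon)D_i^r$ for all $i$.*

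*Proof.* We use induction on $r$, the case $r=0$ being trivial. The induction hypothesis and $1/K\le\epsilon$ give $a_i^r\le(1+2\epsilon)D_i^r$. In every round $j$ in which agent $i$ raises, $|x^j|_i\le\mathrm e^\epsilon(1-5\epsilon)d_i$. Hence

$$\mathrm e^\epsilon S(r)\le\mathrm e^{2\epsilon}(1-5\epsilon)\sum_id_ia_i^r\le\mathrm e^{4\epsilon}(1-5\epsilon)\sum_id_iD_i^r\le(1-\epsilon)\Phi(r).$$

The last step applies Proposition 2.1(b) to a routing of the demands with congestion at most 1. Lemma 2.1 now gives $\Phi(r)\le2mr/\epsilon=2Qr$. By Proposition 2.1(c), $a_i^r\le D_i^r+\epsilon K\delta\theta_i^r=(1+\epsilon)D_i^r$. ∎

**LEMMA 2.4.** *Each agent raises its bid in at most $13\epsilon T$ rounds.*

*Proof.* We have $\ell_e^1=1/c_e$ and $r\le c_e\ell_e^r\le\Phi(r)\le2QT$. So after the first $\epsilon T$ rounds, $D_i^r$ lies between $\epsilon TD_i^1$ and $2QTD_i^1$. The ratio of these bounds is at most $Q^2$, so the range is covered by at most $4\ln Q\le4\epsilon p$ intervals of the form $[z,2z]$.

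While $D_i^r\in[z,2z]$, every raise adds at least $z/K$ to the bid, and by Lemma 2.3 the bid is at most $3z$. Thus each interval accounts for at most $3K$ raises. The total is at most $\epsilon T+12\epsilon pK=13\epsilon T$. ∎

*Proof of Theorem 1.1.* By Proposition 2.1(a) and Lemma 2.3, $\mathrm{cong}(\bar x)\le(2Q)^{1/p}\le\mathrm e^{2\epsilon}$. In a round without a raise, $|x^r|_i\ge(1-5\epsilon)d_i$, so Lemma 2.4 gives $|\bar x|_i\ge(1-18\epsilon)d_i$. In one last round, each agent rescales its flow to have value exactly $d_i$. The congestion is then at most $\mathrm e^{2\epsilon}/(1-18\epsilon)=1+O(\epsilon)$.

The number of rounds is $Kp+1=O(\epsilon^{-4}\log^2Q\log(NQ))$, where $\log(NQ)=O(L\log m+\log(k/\epsilon))$. By Lemma 2.2, each round costs $O(Lm)$. ∎

## 3 Maximum Benefit Multicommodity Flow Problem

Commodity $i$ now has a benefit $b_i>0$ in place of a demand. The benefit of a flow is $B(x)=\sum_ib_i|x|_i$, and $B^*$ is its maximum subject to $\mathrm{cong}(x)\le1$. Using their estimate of $B^*$, the agents choose $Q=(m/\epsilon)^{O(1)}$ with $Q\ge m/\epsilon$, and multiply all benefits by a common factor so that

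$$Q\le B^*\le Q^2.$$

We remark that the ratio $\alpha=\min_iD_i^1/b_i$, whose approximate value is needed in [AKR07], gives such an estimate. Sending $1/D_i^1$ units along a shortest walk of the minimizing commodity is feasible, so $B^*\ge1/\alpha$. Applying (2.1) to the lengths $1/c_e$ gives $B^*\le m/\alpha$.

Our algorithm runs the framework of §2.1 for $T=K$ rounds, with the following step 2.

> **MBF rule.** Set $\theta_i^r=b_i/\delta$, and always raise the bid.

Thus $a_i^r=rb_i$ and $S(K)=K\,B(\bar x)$.

**LEMMA 3.1.** $\mathrm{cong}(\bar x)\le\mathrm e^{3\epsilon}$ *and* $B(\bar x)\ge(1-4\epsilon)B^*$.

*Proof.* Since $m\le\epsilon Q\le\epsilon B^*$, Lemma 2.1 gives

$$\Phi(K)/K\le2\epsilon B^*+\mathrm e^\epsilon B(\bar x).\tag{3.1}$$

Let $\lambda=\mathrm{cong}(\bar x)$. The flow $\bar x/\lambda$ is feasible, so $B(\bar x)\le\lambda B^*$. If $\lambda>\mathrm e^{3\epsilon}$, then Proposition 2.1(a) and (3.1) give $\lambda^p\le2\lambda Q^2$. This is impossible, because $\lambda^{p-1}>\mathrm e^{-3\epsilon}Q^3>2Q^2$. Hence $\lambda\le\mathrm e^{3\epsilon}$.

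Now (3.1) gives $\Phi(K)\le Q^3K$, so Proposition 2.1(c) yields $D_i^K\ge(1-\epsilon)Kb_i$ for all $i$. Applying Proposition 2.1(b) to an optimal flow, we get $\Phi(K)/K\ge(1-\epsilon)B^*$. Comparing with (3.1) shows that $B(\bar x)\ge\mathrm e^{-\epsilon}(1-3\epsilon)B^*\ge(1-4\epsilon)B^*$. ∎

*Proof of Theorem 1.2.* In one last round, each agent multiplies its flow by $\mathrm e^{-3\epsilon}$. The result is feasible and has benefit at least $(1-7\epsilon)B^*$. The number of rounds is $K+1=O(\epsilon^{-3}\log Q\log(NQ))$, and by Lemma 2.2 each round costs $O(Lm)$. ∎

## 4 Conclusions and Open Questions

Both theorems follow from Lemma 2.1, which rests on the one-step inequality (2.2). The path length enters the convergence time only through $\log N$, the logarithm of the number of walks. Our argument therefore does not settle the question, raised in [AKR07], of whether polylogarithmic convergence is possible for every $L$. It would also be interesting to know whether a rule as simple as ours works without advance knowledge of the scale.
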